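# The Sample Complexity of Learning Deeply-abstracted States for Off-policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep state abstraction compresses a state space for off-policy evaluation (OPE) by alternating forward and backward Markov abstractions. Its guarantees take the abstractions as given, whereas in practice they are learned from data. This paper determines how much of the benefit of iterating survives learning. The learner receives a finite list of candidate sequences of abstractions, at least one of which is valid. Each candidate has at most $d$ states after its first iteration and at most $m$ after its last. We prove three results: (i) In Markov decision processes, a sample size linear in $d$ suffices, using the first iteration alone. (ii) Further iterations cannot improve this exponent. With two candidates of depth two, a known behavior policy and polylogarithmic $m$, every estimator needs almost as many transitions as there are ground states. (iii) In contextual bandits, further iterations do help, but for bounded $m$ the optimal sample size is exactly of order $d^{6/7}$.

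## 1 Introduction

**Motivation.** The cost of OPE grows with the number of states, so it is natural to compress the state space first. Hao et al. (2024) proposed to do this repeatedly. Their deep state abstraction (DSA) alternates a type-I step, which preserves rewards and forward transitions, with a type-II step, which preserves the behavior policy and backward transitions. Each step can expose redundancy for the next one to remove. The final space can therefore be far smaller than what either step achieves alone, and their error bounds depend on its size.

These bounds concern a fixed, valid abstraction. Hao et al. name two limitations: the error from learning the abstraction is not analyzed, and it is unclear how many iterations to use. One might hope that learning merely adds a term for the complexity of the class being searched. This is true for one iteration. We show that it fails for two.

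**Contributions.** We study the simplest model of learning, in which a valid sequence of abstractions belongs to a known finite list $\Phi$. All intermediate maps of all candidates are revealed.

1. An upper bound linear in $d+\log|\Phi|$, where $d$ is the size of the first abstract space (Theorem 1). It uses known techniques and serves as the benchmark.
2. A lower bound showing that the exponent of $d$ is optimal, even when the final space is exponentially smaller (Theorem 2). This is our main result. At equal final size, it separates one iteration from two exponentially.
3. Matching upper and lower bounds of order $d^{6/7}$ for contextual bandits, where DSA becomes iterative confounder selection (Theorem 3).

The table gives the dependence on $d$ and on the final size $m$, suppressing the other parameters.

| | Valid candidate known | Learned, one iteration | Learned, two or more iterations |
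|---|---|---|---|
| MDPs | $O(m)$ | $O(m)$ | $d^{1-o(1)}$ |
| Bandits | $O(m)$ | $O(m)$ | $\Theta(d^{6/7})$ for bounded $m$ |

**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states and interprets the results, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Related work

Our results connect three lines of research.

**State abstraction.** Type-I steps are the model-irrelevant abstractions of Li et al. (2006), and type-II steps build on Allen et al. (2021). Pavse and Hanna (2023) and Chaudhari et al. (2024) apply a single abstraction to OPE. Jiang et al. (2015) select among nested abstractions. Modi et al. (2020) show that online exploration is hard when there are exponentially many candidate abstractions. We know of no earlier lower bound for learning a composition of forward and backward abstractions.

**Model selection for OPE.** Xie and Jiang (2021) introduced a pairwise tournament for selecting value functions. Liu et al. (2025) and van der Laan et al. (2026) refined it for OPE, with tests built from pairs of candidates and their differences. Theorem 1 applies this method.

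The closest lower bounds are those of Foster et al. (2022) and Jia et al. (2024), who show that a realizable Q-function and ordinary coverage are not enough. Like them, we hide latent labels behind random state names. Their obstruction is poor coverage after aggregation, and it disappears under the coverage condition of Xie and Jiang. Our lower bounds hold under that condition.

**Confounder selection.** Reducing covariates alternately for the outcome and for the treatment appears in de Luna et al. (2011). For a confounder with $d\lesssim N\log N$ values and fixed overlap, Zeng et al. (2024, Theorem 2) prove that the minimax mean squared error from $N$ samples is at least of order $d^2/(N\log N)^2+1/N$. Tan and Syrgkanis (2026) report a matching estimator.

Choo et al. (2024) shrink an adjustment set in two stages using conditional independence tests. Their sample bounds grow with the ground alphabet, whereas Theorem 3 does not depend on it. The exponent $6/7$ was found by Canonne et al. (2018) for testing conditional independence of two binary variables. We borrow their method of matching three moments and masking the rest with heavy cells. Their lower bound does not directly apply here, because both of our hypotheses must have a valid candidate and their policy values must differ.

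## 3 Preliminaries

### 3.1 Data, policy and value

**Data.** Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition kernel $\mathcal T$, mean reward $r$ and discount factor $\gamma$. Write $H=1/(1-\gamma)$. We observe $N$ independent trajectories, each with $T$ transitions $(S,A,R,S')$ generated by a behavior policy $b$.

**Policy and value.** The target policy $\pi$ is known. The goal is to estimate $J=\mathbb E^\pi\sum_{t\ge1}\gamma^{t-1}R_t$, where $S_1\sim\mu$. We write $Q^\pi$ for the Q-function. We write $w^\pi$ for the ratio of the normalized discounted occupancy of $\pi$ to the law of $(S,A)$.

**Assumption 1 (Boundedness).** $|R|\le1$.

**Assumption 2 (Stationarity).** Trajectories start from $\mu$, which is stationary under $b$.

**Assumption 3 (Coverage).** $\pi(a|s)\le Cb(a|s)$ and $\mathcal T(s'|s,a)\le C\mu(s')$ for all $s,a,s'$.

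Assumption 3 is a condition of the kind used by Xie and Jiang (2021). It implies the coverage assumed by Hao et al., so our lower bounds also hold in their setting. States with $\mu(s)=0$ are never visited, and we ignore conditioning events of probability zero.

### 3.2 Candidate abstractions

A *candidate of depth $K$* is a sequence $\phi=(\phi_1,\dots,\phi_K)$ of maps on $\mathcal S$ such that each $\phi_i$ is a function of $\phi_{i-1}$. Here $\phi_0$ is the identity, and $\phi_i(s)$ is the abstract state after $i$ iterations.

**Definition 1 (Type-I step).** Step $i$ is of type I if, given $(A,\phi_{i-1}(S))$, the mean of $R$ and the law of $\phi_i(S')$ depend only on $(A,\phi_i(S))$.

**Definition 2 (Type-II step).** Step $i$ is of type II if both of the following hold:

- The law of $(A,\phi_i(S))$ given $\phi_{i-1}(S')$ depends only on $\phi_i(S')$.
- The law of $A_t$ given the past actions and $\phi_{i-1}(S_1),\dots,\phi_{i-1}(S_t)$ depends on these states only through $\phi_i(S_1),\dots,\phi_i(S_t)$.

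**Definition 3 (Validity).** A candidate is *valid* if its odd steps are of type I, its even steps are of type II, and $\pi(\cdot|s)$ depends only on $\phi_K(s)$.

These are the requirements of DSA. The learner knows a finite list $\Phi$ containing a valid candidate. For every $\phi\in\Phi$, the map $\phi_1$ takes at most $d$ values and $\phi_K$ takes at most $m$ values.

## 4 Limits of learned state abstractions for policy evaluation

### 4.1 In MDPs, only the first iteration counts

We begin with what one iteration achieves.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, for every $\varepsilon\in(0,1)$ there is an estimator with $\mathbb P(|\widehat J-J|\le\varepsilon)\ge0.9$ whenever*
$$N\ \ge\ \mathrm{poly}(C,H,1/\varepsilon)\,\big(d|\mathcal A|+\log|\Phi|\big).$$
*It uses only the first map of each candidate and the first transition of each trajectory.*

If $K=1$, we may take $d=m$. We may also replace $d$ by $m$ at any depth if the valid candidate is known. Indeed, its final abstract MDP has value $J$ (Hao et al., 2024, Theorem 4) and inherits Assumptions 1–3. The next theorem shows that this replacement fails once the learner must choose between two candidates of depth two.

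**Theorem 2 (Lower bound).** *Let $n\ge2$ and $T\ge1$, and let $k\ge2$ be even. Put $\tau=\min\{T+1,\lceil\log_2n\rceil\}$ and $L=k\tau$. There are two candidates of depth two and a family of two-action MDPs such that:*

- *The sizes are $d\le|\mathcal S|=8kLn+3$ and $m\le(k+4)L+3$, and $H=2L+2$.*
- *The behavior policy is uniform, and $\pi$ always takes action 1.*
- *Every MDP in the family satisfies Assumptions 1–3 with $C=16kL$, has $w^\pi\le16$, and makes one of the two candidates valid.*

*If $NT\le n^{1-1/k}/(32\tau)$, then for every estimator some MDP in the family has*
$$\mathbb P\Big(|\widehat J-J|\ge\frac{H}{44k}\Big)\ge0.45.$$

Theorem 2 has the following implications.

1. *Learning can erase the entire gain.* Take $k=2\lceil\log_2n\rceil$. Then $m$, $C$ and $H$ are polylogarithmic in $|\mathcal S|$, yet an error below $1/22$ requires $\Omega(|\mathcal S|/\log^4|\mathcal S|)$ transitions. For two depth-one candidates of the same final size, Theorem 1 needs only polylogarithmically many.
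2. *The exponent of $d$ in Theorem 1 is optimal.* For fixed $k$ and $T$, the parameters $m$, $C$, $H$ and $1/\varepsilon$ stay bounded, while $\Omega(d^{1-1/k})$ transitions are needed. Hence no sample bound of the form $d^{1-\delta}\,\mathrm{poly}(m,K,|\mathcal A|,|\Phi|,C,H,1/\varepsilon)$ holds for any $\delta>0$.
3. *Long trajectories and a known behavior policy do not help.* The bound counts all $NT$ transitions, and $b$ is uniform.
4. *Starting with a type-II step does not help.* The identity is a type-II step, so it can be prepended to both candidates.

**Idea of the construction.** A source sends signs $+,-,+,\dots,-$ along $k$ parallel channels, and the reward is the sign that arrives. In one world all channels work and the signs cancel. In the other world the last channel erases its sign halfway, leaving a net signal of $1/k$.

The two candidates correspond to two ways of grouping this alternating sum. The first merges channels $(1,2),(3,4),\dots$. The second merges $(2,3),(4,5),\dots$ and treats the end channels separately. A merged pair carries no net signal, so a type-II step can collapse it.

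Only the first channel displays its sign. The others encode it with random keys, and neighboring channels share a key. This makes the merges possible without revealing the sign. To detect the erasure, the learner must link many observations through coincidences of their states, and such long links are absent from a small sample.

### 4.2 In contextual bandits, the exponent is 6/7

Now let $\mathcal T(\cdot|s,a)=\mu$ and $\mathcal A=\{0,1\}$, and let $\pi$ always take action 1. We observe $N$ independent triples $(S,A,R)$. The behavior policy is unknown and satisfies $b(1|s)\ge1/C$. The target is $v=J/H=\mathbb E\,r(S,1)$.

The transition conditions in Definitions 1 and 2 hold automatically. A type-I step preserves the mean reward, and a type-II step preserves the propensity.

**Theorem 3 (Contextual bandits).**

*(a) For every $\varepsilon\in(0,1)$ there is an estimator with $\mathbb P(|\widehat v-v|\le\varepsilon)\ge0.9$ whenever*
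$$N\ \ge\ \mathrm{poly}(C,K,1/\varepsilon)\,\Big(d^{6/7}\log^{1/7}(2|\Phi|)+\log(2|\Phi|)+m\Big).$$

*(b) There is an absolute constant $c_0>0$ with the following property. For all large $d$ there are two candidates of depth two, with $m=3$ and $|\mathcal S|\le4d/3$, such that if $N\le c_0d^{6/7}$, every estimator has*
$$\mathbb P\big(|\widehat v-v|\ge5\cdot10^{-5}\big)\ge0.4$$
*on some bandit with $C=6$ for which one of the candidates is valid.*

Theorem 3 has two implications.

1. *Iterating helps even after paying for learning.* With a single known abstraction of size $d$, a small constant error requires $\Omega(d/\log d)$ samples (Zeng et al., 2024). Part (a) improves on this polynomially.
2. *The gain stops at $d^{6/7}$.* With the other parameters fixed, compressing below $d^{6/7}$ states does not improve the worst-case rate, even if only three states remain.

The estimator in part (a) tests each step of each candidate. It does not test the first step against the ground state, whose alphabet may be arbitrarily large. Instead, it tests that step against the first maps of the other candidates.

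## 5 Conclusion

When a deep abstraction is given, the cost of OPE is controlled by its last state space. When it is learned, the worst-case cost is controlled by its first. The optimal exponent is $1$ in MDPs and $6/7$ in contextual bandits. A guarantee for learned DSA in terms of the final size therefore needs assumptions beyond validity, coverage and a small candidate class.

Our results have limitations. They are worst-case statements and are compatible with the empirical gains reported by Hao et al. We have not optimized the dependence on $C$, $H$, $K$, $\varepsilon$ or $|\Phi|$. Theorem 1 counts trajectories while Theorem 2 counts transitions, so they match only for short trajectories. Finally, we leave open the bandit exponent for lists that mix the two starting types.

## References

- Allen, C., Parikh, N., Gottesman, O. and Konidaris, G. (2021). Learning Markov state abstractions for deep reinforcement learning. *NeurIPS*.
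- Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. arXiv:1711.11560.
- Chaudhari, S., Deshpande, A., da Silva, B. C. and Thomas, P. (2024). Abstract reward processes: Leveraging state abstraction for consistent off-policy evaluation. arXiv:2410.02172.
- Choo, D., Squires, C., Bhattacharyya, A. and Sontag, D. (2024). Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141.
- de Luna, X., Waernbaum, I. and Richardson, T. (2011). Covariate selection for the nonparametric estimation of an average treatment effect. *Biometrika*.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.
- Hao, M., Su, P., Hu, L., Szabó, Z., Zhao, Q. and Shi, C. (2024). Off-policy evaluation with deeply-abstracted states. arXiv:2406.19531.
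- Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Jiang, N., Kulesza, A. and Singh, S. (2015). Abstraction selection in model-based reinforcement learning. *ICML*.
- Li, L., Walsh, T. and Littman, M. (2006). Towards a unified theory of state abstraction for MDPs. *ISAIM*.
- Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P. and Jiang, N. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv:2502.08021.
- Modi, A., Jiang, N., Tewari, A. and Singh, S. (2020). Sample complexity of reinforcement learning using linearly combined model ensembles. arXiv:1910.10597.
- Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*.
- Pavse, B. and Hanna, J. (2023). Scaling marginalized importance sampling to high-dimensional state-spaces via state abstraction. arXiv:2212.07486.
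- Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.
- van der Laan, L., Syrgkanis, V. and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. arXiv:2008.04990.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A: Technical proofs

Sections A.1 and A.2 prove Theorems 1 and 2. Sections A.3 and A.4 prove the two parts of Theorem 3. Notation introduced within a section is local to it.

### A.1 Proof of Theorem 1

**Notation.** Write $\|f\|=\mathbb E|f(S,A)|$ and $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. Let $(Pf)(s,a)=\mathbb E[f(S',\pi)|s,a]$ and $\Gamma=C^2$. The operator $P$ does not increase the sup norm, and Assumption 3 gives
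$$\|Pf\|_\infty\le\Gamma\|f\|,\qquad|\mathbb Ef(S,\pi)|\le\Gamma\|f\|.\tag{1}$$
Put $\eta=\varepsilon/(8H\Gamma^2)$, and let $*$ index a valid candidate. Each step below uses fresh samples, shared among the candidates.

**Step 1: Fit a Q-function for each candidate.** Start from $f_0=0$ and run $I=\lceil H\log(2H/\eta)\rceil$ iterations, each on a new batch of $B$ transitions. On each cell of $(\phi_1(s),a)$, let $f_{t+1}$ be the batch average of $R+\gamma f_t(S',\pi)$, or zero if the cell is empty. All iterates are bounded by $H$. Denote the output for candidate $i$ by $Q_i$.

For the valid candidate, $r+\gamma Pf_t$ is constant on cells. A cell of probability $p$ receives $D\sim\mathrm{Bin}(B,p)$ samples. Its mean squared error is thus at most $\mathbb E[2H^2/(D+1)]\le2H^2/(Bp)$. Hence $e_t=f_{t+1}-r-\gamma Pf_t$ satisfies $\mathbb E\|e_t\|\le H\sqrt{2d|\mathcal A|/B}$. Unrolling the iteration and using (1),
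$$\|Q_*-Q^\pi\|\le\gamma^IH+\Gamma\sum_{t<I}\gamma^{I-1-t}\|e_t\|.$$
By Markov's inequality, some $B=O(\Gamma^2H^4d|\mathcal A|/\eta^2)$ gives $\|Q_*-Q^\pi\|\le\eta$ with probability at least $0.95$.

**Step 2: Select a candidate.** Let $\delta_i=r+\gamma PQ_i-Q_i$. The function $\lfloor(Q_i-Q_j)/\eta\rfloor$ has $O(H/\eta)$ level sets $G$. Let $\Pi_{ij}$ be conditional expectation given this partition, set to zero on null cells. Then
$$\|\Pi_{ij}\delta_i\|=\sum_G\Big|\mathbb E\big[\{R+\gamma Q_i(S',\pi)-Q_i(S,A)\}\mathbf 1_G(S,A)\big]\Big|.$$
Apply Hoeffding's inequality with a union bound over pairs $(i,j)$ and over sign patterns on the cells. With $O\big((H/\eta)^2(H/\eta+\log|\Phi|)\big)$ samples, all these quantities and all $\mathbb EQ_i(S,\pi)$ are estimated within $\eta$, with probability at least $0.95$.

Choose $i$ to minimize the estimate of $\max_j\|\Pi_{ij}\delta_i\|$. Let $\widehat J$ be the estimate of $\mathbb EQ_i(S,\pi)$.

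**Step 3: Bound the error.** Put $\Pi=\Pi_{i*}$ and $e=Q_i-Q^\pi$. Since $\|\delta_*\|\le(1+\Gamma)\eta$, the selected candidate has $\|\Pi\delta_i\|\le(3+\Gamma)\eta$. Since $Q_i-Q_*$ varies by at most $\eta$ on each cell, $\|e-\Pi e\|\le3\eta$. From $\delta_i=\gamma Pe-e$ we obtain
$$e=\gamma\Pi Pe+u,\qquad u=(e-\Pi e)-\Pi\delta_i,\qquad\|u\|\le7\Gamma\eta.$$
Applying $P$ and (1) gives $\|Pe\|_\infty\le\gamma\|Pe\|_\infty+\Gamma\|u\|$, so $\|Pe\|_\infty\le H\Gamma\|u\|$. Therefore
$$|\mathbb Ee(S,\pi)|\le\gamma\|Pe\|_\infty+\Gamma\|u\|\le H\Gamma\|u\|\le7H\Gamma^2\eta.$$
It follows that $|\widehat J-J|\le7H\Gamma^2\eta+\eta\le\varepsilon$. ∎

### A.2 Proof of Theorem 2

**States.** There is a source $s_0$ in layer $0$, and there are two sinks $s_+,s_-$ in layer $2L+1$. The other states are tuples $(c,h,g,x,y)$ with channel $c\in[k]$, layer $h\in[2L]$, index $g\in[n]$ and $x,y\in\{\pm1\}$.

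The MDPs are indexed by $\theta\in\{0,1\}$ and by keys $\sigma(j,h,g)\in\{\pm1\}$ for $0\le j\le k$, where $\sigma(0,h,g)=1$. For a label $\ell\in\{\pm1\}$, define the *encoded state*
$$\langle c,h,g,\ell\rangle=\big(c,\ h,\ g,\ \ell\sigma(c-1,h,g),\ \ell\sigma(c,h,g)\big).$$
For an arbitrary tuple, set
$$(j,u)=\begin{cases}(c-1,x)&\text{if }c-1\equiv\theta\pmod 2,\\(c,y)&\text{otherwise,}\end{cases}\tag{2}$$
and define its label to be $u\,\sigma(j,h,g)$. The encoded state $\langle c,h,g,\ell\rangle$ has label $\ell$ for both values of $\theta$.

**Rewards and action 1.** The reward is $\pm1$ at $s_\pm$ and zero elsewhere. Action 1 follows the kernel $P$ below, where $g'$ denotes a fresh uniform index.

- The source moves to $\langle c,1,g',(-1)^{c+1}\rangle$, with $c$ uniform.
- A tuple in channel $c$ and layer $h<2L$ with label $\ell$ moves to $\langle c,h+1,g',\ell\rangle$. There is one exception: if $\theta=0$, $c=k$ and $h=L$, the new label is a fresh uniform sign.
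- A tuple in layer $2L$ with label $\ell$ moves to $s_\ell$. The sinks stay where they are.

For either $\theta$, we call the passage from layer $L$ to layer $L+1$ in channel $k$ the *cut*.

**Initial law and action 0.** Let $\beta_0=1/8$ and $\beta_h=2^{-h-2}+1/(8L)$ for $h\in[2L]$. Let $\beta_{2L+1}\ge3/8$ be the remaining mass. The law $\mu$ spreads mass $\beta_h$ uniformly over layer $h$, using only encoded states when $h\in[2L]$.

The law $\mu P$ does not depend on $\theta$. It puts mass $1/(8kn)$ on each $\langle c,1,g,(-1)^{c+1}\rangle$. It spreads $\beta_{h-1}$ uniformly over the encoded states of layer $h$ for $2\le h\le2L$. It splits $\beta_{2L}+\beta_{2L+1}$ equally between the sinks.

Since $\beta_1\ge1/8$, $2\beta_h\ge\beta_{h-1}$ and $\beta_{2L+1}\ge\beta_{2L}$, the measure
$$\zeta=2\mu-\mu P$$
is a probability law. Action 0 draws the next state from $\zeta$. Thus $\mu$ is stationary under the uniform behavior policy.

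**Candidates.** The two candidates $\phi^0,\phi^1$ do not depend on the keys.

- The map $\phi_1^\theta$ sends a tuple to $(j,h,g,u)$, with $(j,u)$ as in (2). The exception is that $\phi_1^0$ sends every tuple with $c=k$ and $h\le L$ to the symbol $(k,h)$.
- The second step sends $(j,h,g,u)$ to $(j,h)$ if $j\ge1$, and to $(0,h,u)$ if $j=0$.

All other states and symbols are left unchanged. The final size is at most $(k/2+2)\cdot2L+3=(k+4)L+3$.

**Lemma A.1.** *In the MDP indexed by $(\theta,\sigma)$, the candidate $\phi^\theta$ is valid, Assumption 3 holds with $C=16kL$, and $w^\pi\le16$. The value does not depend on $\sigma$. It is zero if $\theta=1$ and exceeds $H/(22k)$ if $\theta=0$.*

*Proof.* We verify the claims one by one.

- **The first step is of type I.** Rewards are functions of $\phi_1^\theta$, and action 0 ignores the current state. Under action 1, a tuple with image $(j,h,g,u)$ has label $\ell=u\sigma(j,h,g)$. Its next image is $(j,h+1,g',\ell\sigma(j,h+1,g'))$, or $s_\ell$ if $h=2L$. This law depends only on the current image. For $\theta=0$, the symbol $(k,h)$ moves to $(k,h+1)$ when $h<L$, and $(k,L)$ moves to $(k,L+1,g',u')$ with $(g',u')$ uniform.

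- **The second step is of type II.** The behavior condition holds because $b$ is uniform. Call the set of $\phi_1^\theta$-values sharing one $\phi_2^\theta$-value a *cell*. It suffices to show that
$$\mathbb P\big(A=a,\ \phi_2^\theta(S)=z,\ \phi_1^\theta(S')=x'\big)\tag{3}$$
is constant as $x'$ ranges over a cell. We may assume the cell is not a singleton.

  For $a=0$, (3) equals $\frac12\mu(\phi_2^\theta=z)\,\zeta(\phi_1^\theta=x')$. For $a=1$, only one $z$ can precede the cell, namely the source or the corresponding cell in the previous layer. For that $z$, (3) equals $\frac12(\mu P)(\phi_1^\theta=x')$. So it is enough that $\mu$ and $\mu P$, and hence $\zeta$, give equal mass to the points of a cell.

  This holds for $\mu$, and for $\mu P$ in layers $h\ge2$, because indices and labels are uniform. Consider $\mu P$ in layer 1. If $1\le j<k$, channels $j$ and $j+1$ receive opposite labels with equal mass. If $j=0$, the label is fixed within the cell and the index is uniform. If $j=k$, the cell is a singleton.

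- **Coverage.** An encoded state has $\mu$-mass at least $1/(16kLn)$, and $P$ enters it with probability at most $1/n$. Each sink has mass at least $3/16$. Also $\zeta\le2\mu$ and $\pi\le2b$. This gives $C=16kL$.

  Under $\pi$, a given encoded state is visited at most once, and with probability at most $1/(kn)$. Hence $w^\pi\le32L/H\le16$ there. At the sinks $w^\pi\le32/3$, and at the source $w^\pi\le2$.

- **Value.** Away from the source, the state value is odd in the label and $\mu$ is symmetric in the label. Only the source therefore contributes to $J$. Starting there, the label reaching a sink has mean $0$ if $\theta=1$ and mean $1/k$ if $\theta=0$. In the second case, since $2L+1=H-1$,
$$J=\frac{\gamma^{H-1}H}{8k}\ge\frac{H}{8ek}>\frac{H}{22k}.\qquad∎$$

The next lemma uses the fact that sparse random graphs look like trees, as in lower bounds for planted partitions (Mossel et al., 2015).

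**Lemma A.2.** *Draw the keys with $j\ge1$ independently and uniformly. If $NT\le n^{1-1/k}/(32\tau)$, the laws of the data under $\theta=0$ and $\theta=1$ are within $0.05$ in total variation.*

*Proof.* **Step 1: Runs and their skeleton.** Split the state sequence of each trajectory into *runs*, starting a new run after every action 0. There are at most $M=2NT$ runs. Given the actions and keys, the runs are independent, start from $\mu$ or $\zeta$, and follow $P$.

The *skeleton* records the actions and the layers, channels and indices of all visited states. Its law depends on neither $\theta$ nor $\sigma$. Given the rest of the skeleton, the indices are independent and uniform.

Given the skeleton, the data are a function of the following mutually independent variables:

- the keys;
- the initial label of each run not starting at the source;
- a sign $\xi_e$ for each run $e$ that crosses the cut, which multiplies its label from layer $L+1$ onward.

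The signs $\xi_e$ equal $1$ if $\theta=1$ and are uniform if $\theta=0$. Nothing else depends on $\theta$. The initial label of a run starting in a layer $h\ge2$ is uniform.

**Step 2: The skeleton is usually a forest of small trees.** Call a pair $(h,g)$ a *site*. Form the bipartite graph joining each run to the sites it visits. Call the skeleton *good* if every run has at most $\tau$ states, the graph is a forest, and every component has fewer than $k$ runs.

If $\tau=T+1$, no run is too long. Otherwise, a long run needs $\tau$ consecutive actions 1, which occurs with probability at most $NT2^{-\tau}\le1/32$.

Now condition on the skeleton apart from its indices, and suppose no run is too long. Put $\lambda=M\tau/n\le n^{-1/k}/16$.

A cycle through $i\ge2$ runs is specified by the runs and by the layers at which consecutive runs meet. There are at most $(M\tau)^i$ choices. A run visits each layer in $[2L]$ at most once, so the cycle requires $i$ equalities between disjoint pairs of indices. These have probability $n^{-i}$. Thus a cycle exists with probability at most $\sum_{i\ge2}\lambda^i\le1/240$.

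A component with at least $k$ runs yields a tree on $k$ runs in which adjacent runs share a site. Once a layer is chosen for each edge, the required index equalities have probability $n^{-(k-1)}$, as one sees by removing leaves. By Cayley's formula, such a component exists with probability at most
$$\binom Mk k^{k-2}\Big(\frac\tau n\Big)^{k-1}\le\frac{n(e\lambda)^k}{k^2}\le\frac{(e/16)^2}{4}<0.01.$$
The skeleton is therefore good with probability at least $0.95$.

**Step 3: On a good skeleton the cut is invisible.** Fix a good skeleton. We show that the conditional law of the data given $\xi$ is unchanged when a single sign $\xi_e$ is reversed.

The component of $e$ has fewer than $k$ runs, so some channel $c_*$ is used by none of them. Since $e$ lies in channel $k$, we have $1\le c_*\le k-1$.

The runs of this component cover an interval of at most $(k-1)\tau<L$ layers, and this interval contains $L$ and $L+1$. They therefore avoid layers $0$, $1$ and $2L+1$. In particular, their initial labels are uniform and their rewards are zero.

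Delete $e$ from the forest. Let $U$ be the union of the resulting components that contain a site visited by $e$ after the cut. Because the graph is a forest, $U$ contains no site visited by $e$ before the cut. Reverse the following signs:

- all keys $\sigma(j,h,g)$ with $j\ge c_*$ and $(h,g)\in U$;
- the initial labels of all runs in $U$ whose channel exceeds $c_*$.

This map preserves the joint law of keys and initial labels, since it changes only independent uniform signs. We claim that, combined with reversing $\xi_e$, it leaves every observed state unchanged.

- For a run in $U$ with channel $c>c_*$, the label and both keys are reversed at every site.
- For a run in $U$ with channel $c<c_*$, none of them is reversed.
- For $e$, the label and both keys are reversed after the cut, and none is reversed before it.
- No other run visits a site in $U$.

This proves the claim. Hence the law of the data on a good skeleton does not depend on $\xi$, and so it does not depend on $\theta$. ∎

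**Completing the proof.** By Lemma A.1, the values under $\theta=0$ and $\theta=1$ are two fixed numbers more than $H/(22k)$ apart. An estimate with error below $H/(44k)$ identifies $\theta$. By Lemma A.2, any rule misidentifies a uniform $\theta$ with probability at least $(1-0.05)/2>0.45$. Some $(\theta,\sigma)$ has at least this error probability. ∎

### A.3 Proof of Theorem 3(a)

**An auxiliary lemma.** We first construct the test applied to every step.

**Lemma A.3.** *Let $X$ and $Y$ each take at most $d$ values, and let $|Z|\le1$. For $\eta,\delta\in(0,1)$, there is a test using*
$$O\Big(\eta^{-2}\log\tfrac2\delta+d^{6/7}\eta^{-8/7}\log^{1/7}\tfrac2\delta\Big)$$
*independent copies of $(X,Y,Z)$ that, with probability at least $1-\delta$,*

*(i) accepts if $\mathbb E[Z|X,Y]$ is a function of $Y$;*

*(ii) rejects if $\mathbb E[Z|X,Y]=f(X)$ for some $f$ with $\mathbb E\,\mathrm{Var}(f(X)|Y)\ge\eta$.*

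*Proof.* Take $4M$ samples. Call $i_1<i_2<i_3<i_4$ a *zigzag* if:

- $i_2$ is the first index after $i_1$ with the same $X$-value as $i_1$;
- $i_3$ is the first index after $i_2$ with the same $Y$-value as $i_2$;
- $i_4$ is the first index after $i_3$ with the same $X$-value as $i_3$.

Define
$$U=\sum_{\text{zigzags}}(Z_{i_1}-Z_{i_4})(Z_{i_2}-Z_{i_3}).$$

**Concentration.** A zigzag is determined by any one of its indices together with that index's position. Deleting a sample therefore destroys at most four zigzags. It creates at most one new consecutive $X$-pair and one new consecutive $Y$-pair, hence at most three zigzags. Each term is bounded by $4$, so replacing one sample changes $U$ by at most $56$. McDiarmid's inequality gives
$$\mathbb P(|U-\mathbb EU|\ge t)\le2\exp\{-t^2/(2\cdot56^2M)\}.\tag{4}$$

**Mean.** Condition on all pairs $(X_i,Y_i)$. The two factors of each term are then independent. In case (i), the second factor has mean zero, so $\mathbb EU=0$. In case (ii), each term has mean $(f(X_{i_2})-f(X_{i_3}))^2\ge0$.

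For a value $x$ of marginal probability $p_x$, put $a(x)=1-(1-p_x)^M$. Define $a(y)$ in the same way. Let $X'$ be a conditionally independent copy of $X$ given $Y$.

In case (ii), keep only the zigzags with $M<i_2\le2M$ and $i_3\le i_2+M$. Given sample $i_2$, such an $i_3$ exists with probability $a(Y_{i_2})$, and $X_{i_3}$ is then a fresh draw given $Y_{i_2}$. At least $M$ samples precede $i_2$, and at least $M$ follow $i_3$. Hence
$$\mathbb EU\ge M\,\mathbb E\big[a(X)a(Y)a(X')\,(f(X)-f(X'))^2\big].$$

We have $\mathbb E(f(X)-f(X'))^2\ge2\eta$. The event that one of $X,Y,X'$ takes a value of probability below $\eta/(12d)$ has probability at most $\eta/4$. It contributes at most $\eta$ to this expectation. Outside that event, each factor $a$ is at least $\frac12\min\{1,M\eta/(12d)\}$. Therefore
$$\mathbb EU\ge2t,\qquad t:=\frac{M\eta}{16}\min\Big\{1,\frac{M\eta}{12d}\Big\}^3.$$
Reject when $U>t$. For the stated sample size, (4) is at most $\delta$. ∎

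**The bias of one step.** For a map $\psi$ on $\mathcal S$, define
$$b_\psi=\mathbb P(A=1|\psi(S)),\qquad r_\psi=\mathbb E[R|A=1,\psi(S)],\qquad v(\psi)=\mathbb E\,r_\psi.$$
The identity map has value $v$. If $\chi$ is a function of $\psi$, then $\mathbb Er_\chi=\mathbb E[AR/b_\chi]=\mathbb E[r_\psi b_\psi/b_\chi]$. Thus
$$v(\psi)-v(\chi)=\mathbb E[r_\psi-r_\chi]=\mathbb E[r_\psi(1-b_\psi/b_\chi)].$$
All propensities are at least $1/C$, so the Cauchy–Schwarz inequality gives
$$|v(\psi)-v(\chi)|^2\le C^2\min\Big\{\mathbb E[(r_\psi-r_\chi)^2|A=1],\ \mathbb E(b_\psi-b_\chi)^2\Big\}.\tag{5}$$

**Selecting a candidate.** Put $\eta=\{\varepsilon/(2KC)\}^2$ and $\delta=1/(100K|\Phi|^2)$. For each $\phi\in\Phi$, apply Lemma A.3 to the following triples $(X,Y,Z)$:

- $(\psi_1(S),\phi_1(S),R)$ for every $\psi\in\Phi$, using samples with $A=1$;
- $(\phi_{i-1}(S),\phi_i(S),R)$ for every odd $i\ge3$, using samples with $A=1$;
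- $(\phi_{i-1}(S),\phi_i(S),A)$ for every even $i$, using samples with either action.

There are at most $K|\Phi|^2$ tests. For the stated $N$, with probability at least $0.95$ there are enough samples with $A=1$ and every guarantee of Lemma A.3 holds. We work on this event.

A valid candidate $\phi^*$ passes all its tests, by case (i). Choose any candidate $\phi$ that passes all its tests.

Consider its first test with $\psi=\phi^*$. Here $\mathbb E[Z|X,Y]=r(S,1)$ is a function of $X$, so case (ii) gives $\mathbb E[(r(S,1)-r_{\phi_1})^2|A=1]<\eta$. In each later test, $Y$ is a function of $X$. Case (ii) then shows that the corresponding term of (5) is below $\eta$. Summing over the $K$ steps,
$$|v(\phi_K)-v|\le KC\sqrt\eta=\varepsilon/2.$$

**Estimating its value.** Define vectors indexed by the values $x$ of $\phi_K$:
$$p_x=\mathbb P(\phi_K(S)=x),\quad q_x=\mathbb E[A\mathbf 1\{\phi_K(S)=x\}],\quad y_x=\mathbb E[AR\mathbf 1\{\phi_K(S)=x\}].$$
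Let $\widehat v=\sum_x\widehat p_x\widehat y_x/\widehat q_x$, using empirical averages and $0/0=0$. Since $|\widehat y_x|\le\widehat q_x$ and $p_x\le Cq_x$,
$$|\widehat v-v(\phi_K)|\le\|\widehat p-p\|_1+C\|\widehat q-q\|_1+C\|\widehat y-y\|_1.$$
Apply Hoeffding's inequality with a union bound over candidates and sign vectors. With probability at least $0.95$, the right side is $O\big(C\sqrt{(m+\log|\Phi|)/N}\big)$ for all candidates simultaneously. This is at most $\varepsilon/2$ for the stated $N$. ∎

### A.4 Proof of Theorem 3(b)

**Candidates.** Take $n=\lfloor d/3\rfloor$ blocks, each with four states numbered $1$ to $4$. In every block, the first map of candidate $0$ has cells $\{1,2\}$ and $\{3,4\}$. The first map of candidate $1$ has cells $\{1\}$, $\{2,3\}$ and $\{4\}$. Each second map forgets the block, leaving two or three states.

**One block.** The reward is $0$ under action 0 and $\pm1$ under action 1. For parameters $(x,z,\kappa)$, the table specifies the unnormalized mass $q_i^a$ of state $i$ with action $a$. It also specifies $y_i$, where $y_i/q_i^1$ is the mean reward under action 1.

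| $i$ | $q_i^1$ | $y_i$ | $q_i^0$ |
|---|---|---|---|
| 1 | $4x+\kappa$ | $z$ | $q_1^1$ |
| 2 | $4x$ | $z$ | $3q_2^1+\kappa$ |
| 3 | $16x+4z$ | $x+4z$ | $3q_3^1-\kappa$ |
| 4 | $16x+4z+\kappa$ | $x+4z+\kappa/16$ | $5q_4^1$ |

The masses of the twelve outcomes $(S,A,R)$ are $q_i^0$ and $(q_i^1\pm y_i)/2$. They form a vector $\Lambda(x,z,\kappa)$ that is linear in the parameters. Direct substitution gives three facts.

1. The odds of action 0 against action 1 on the cells $\{1\},\{1,2\},\{2,3\},\{3,4\},\{4\}$ are $1,2,3,4,5$, whatever the parameters. Hence both second steps are of type II.
2. If $z\kappa=0$, the mean reward is constant on $\{1,2\}$ and on $\{3,4\}$. The first step of candidate $0$ is then of type I on this block.
3. If $z^2=x^2$, states 2 and 3 both have mean reward $z/(4x)$. The first step of candidate $1$ is then of type I on this block.

When the condition for candidate $\theta$ holds, summing over its cells gives
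$$\sum_i(q_i^0+q_i^1)=184x+40z+8\kappa,\qquad\sum_i(q_i^0+q_i^1)\frac{y_i}{q_i^1}=10x+46z+\frac{5+\theta}{16}\kappa.\tag{6}$$

**Two laws with three matching moments.** Let $x$ be uniform on $\{1,2\}$, let $B\sim\mathrm{Bernoulli}(3/4)$, and let $\xi$ be a uniform sign, all independent. Set $\kappa=4B$ if $x=1$ and $\kappa=-B$ if $x=2$. Then
$$\mathbb E\kappa=9/8,\qquad\mathbb E[x^2\kappa]=0.$$
Under law $0$, put $z=2x\xi(1-B)$. Under law $1$, put $z=x\xi$. These two laws of $z/x$ are, after centering, the pair used by Canonne et al. (2018).

Law $0$ has $z\kappa=0$, and law $1$ has $z^2=x^2$. Both have $|z|\le2x$ and $-x/2\le\kappa\le4x$. These inequalities imply $q_i^1>0$, $|y_i|\le q_i^1$ and $1\le q_i^0/q_i^1\le5$. So the masses are nonnegative and all propensities are at least $1/6$.

The two laws agree on all moments of $(x,z,\kappa)$ of degree at most three. Monomials without $z$ agree by construction, and those odd in $z$ have mean zero. The remaining monomials are $z^2$, $z^2x$ and $z^2\kappa$. Under both laws, their means are $\mathbb Ex^2$, $\mathbb Ex^3$ and $0$.

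**Random bandits.** Let $\alpha=c_1n^{-1/7}$ for a small absolute constant $c_1$. Put $\Lambda^*=\Lambda(1,1,0)$. This vector has positive entries and satisfies the conditions for both candidates.

Under hypothesis $\theta$, draw the blocks independently. With probability $\alpha$, a block has mass vector $\Lambda^*$. Otherwise it has mass vector $\alpha\Lambda(x,z,\kappa)$, with parameters drawn from law $\theta$. Normalize by the total mass $W$. Candidate $\theta$ is valid for every resulting bandit.

Each block contributes a bounded amount to either sum in (6), with second moment $O(\alpha)$. Since $n\alpha\to\infty$, Chebyshev's inequality gives the limits in probability
$$\frac{W}{n\alpha}\to224+285=509,\qquad v\to v_\theta:=\frac{56+15+9(5+\theta)/128}{509}.$$
In particular, $v_1-v_0=9/(128\cdot509)>1.3\cdot10^{-4}$.

**Indistinguishability.** Give the learner $\mathrm{Poisson}(W)$ samples. Conditionally on the masses, the outcome counts are independent Poisson variables with those masses as their means. Write $\mathsf P_a$ for the product Poisson law with mean vector $a$. Under hypothesis $\theta$, the count vectors of the blocks are independent with common law
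$$F_\theta=\alpha\mathsf P_{\Lambda^*}+(1-\alpha)\,\mathbb E_\theta\mathsf P_{\alpha\Lambda}.$$
Let $\Delta$ be the difference of the two laws of $\Lambda$. It has finite support and annihilates polynomials of degree at most three. Using $F_0\ge\alpha\mathsf P_{\Lambda^*}$ and summing the Poisson series,
$$\sum\big(\sqrt{F_0}-\sqrt{F_1}\big)^2\le\sum\frac{(F_0-F_1)^2}{\alpha\mathsf P_{\Lambda^*}}\le\frac1\alpha\iint\exp\Big\{\sum_{j=1}^{12}\frac{(\alpha a_j-\Lambda_j^*)(\alpha a_j'-\Lambda_j^*)}{\Lambda_j^*}\Big\}\,\Delta(da)\,\Delta(da').$$
Expand the exponential as a power series in $(\alpha a,\alpha a')$. Only monomials of degree at least four in each argument survive integration. The right side is therefore $O(\alpha^7)$.

Squared Hellinger distance is subadditive over independent blocks. The two laws of all the counts are thus within $O(\sqrt{n\alpha^7})=O(c_1^{7/2})$ in total variation. Choose $c_1$ so that this is at most $0.1$. No test then identifies a uniform $\theta$ with probability above $0.55$.

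**Completing the proof.** Suppose an estimator uses $N\le n\alpha$ samples and has error below $5\cdot10^{-5}$ with probability above $0.6$ on every bandit constructed above. With probability tending to one, the Poisson sample contains at least $N$ observations. Apply the estimator to the first $N$ in a random order, and choose the nearer of $v_0$ and $v_1$. This identifies $\theta$ with probability at least $0.6-o(1)$, a contradiction for large $n$. Since $n\alpha=c_1\lfloor d/3\rfloor^{6/7}$, the theorem follows. ∎
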